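# Short Random Documents: From Word Mover's Embedding to a Dimension Barrier for Semialgebraic Features

Claude

*Autonomous unpublished manuscript*

## Abstract

*Word Mover's Embedding* (WME) describes a text by its Word Mover's Distances to random documents, and it is fast because these documents are short. Existing guarantees assume that a linear model on such features can approximate the target. We determine when this is true, for texts of $L$ equally weighted word vectors ranging over a cube in $\mathbb R^d$, $d\ge2$, and random documents of at most $D$ words. With a tuned bandwidth, the approximation error of the hinge, logistic or squared loss vanishes for every distribution if and only if $D\ge L$. For $D<L$ there is a noiseless task whose label is independent of each single feature, at all bandwidths simultaneously. On polynomials of degree at most $m$, the kernel has rank $\Theta(m^{d\min\{D,L\}})$. The obstruction is general: a semialgebraic family with fewer than $n-1$ parameters never has a dense span on an $n$-dimensional domain, whatever activations are applied. For the 0–1 loss the answer is the opposite. One-word random documents suffice to reach the Bayes risk, for every distribution and every fixed bandwidth.

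## 1 Introduction

Most text classifiers need a vector of fixed length for each document. Word embeddings (Mikolov et al., 2013) provide vectors for single words, and Word Mover's Distance (WMD) compares two documents by transporting the word vectors of one onto those of the other (Kusner et al., 2015). Nearest-neighbor classification under this distance (KNN-WMD) is accurate, but it solves a transportation problem for each pair of documents and produces no vectors.

Wu et al. (2018a) addressed both drawbacks with WME. They draw random documents $\omega_1,\dots,\omega_R$, represent a text $x$ by the numbers $\exp(-\gamma\,\mathrm{WMD}(x,\omega_j))$, and train a linear SVM. The savings depend on the random documents being short, and in their experiments about six words usually give nearly the best accuracy. The same recipe, called D2KE, has been applied to sets, strings and time series (Wu et al., 2018b,c).

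The theory of these methods bounds the error from sampling the features and the error from sampling the data. A third term, the *approximation error*, remains when both are unlimited. Wu et al. (2018b, Claim 1) assume that it is small. This term decides whether short random documents can replace the distance they are built from. Classical density criteria cover features that are functions of a linear form (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). They do not apply to WMD, which is a minimum of sums of square roots.

In this paper we determine how long the random documents must be. Texts have $L$ equally weighted words ranging over a cube in $\mathbb R^d$ with $d\ge2$, and random documents have at most $D$ words. The answer depends on the loss.

- **Convex losses need $D\ge L$** (Theorem 2). If $D<L$, there is a noiseless task on which no linear model on WME features beats the zero predictor under any convex margin loss. If $D\ge L$, the approximation error of the usual convex losses tends to zero as $\gamma\to\infty$.
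- **Each random word is worth exactly $d$ dimensions** (Theorem 3). The symmetric polynomials of degree at most $m$ form a space of dimension $\Theta(m^{dL})$. The kernel has rank $\Theta(m^{d\min\{D,L\}})$ on it.
- **The 0–1 loss needs only $D=1$** (Theorem 4). At any fixed bandwidth, linear classifiers on WME approach the Bayes risk of every distribution. In fact the kernel becomes universal after a set of arbitrarily small probability is removed.

The negative results come from a *dimension barrier* (Theorem 1) that holds for every semialgebraic family of features. It covers anything computed by a fixed finite sequence of arithmetic operations, roots and comparisons, followed by an arbitrary activation. It therefore applies equally to dynamic time warping and Hausdorff distances. The result for the 0–1 loss uses a different idea: moving a random word around a loop in $\mathbb C^d$ changes the signs of selected word distances.

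## 2 Word Mover's Distance and Word Mover's Embedding

We first fix notation. Throughout, $d\ge2$, the word space is $\mathcal V=[-1,1]^d$, and $|\cdot|$ is the Euclidean norm. A document of length $L$ is a tuple $x=(x_1,\dots,x_L)\in\mathcal V^L$, with repetitions allowed. We identify it with its normalized bag of words $\frac1L\sum_i\delta_{x_i}$. Let $\mathcal X_L$ be the set of these measures and let $\mathcal X=\bigcup_{L\ge1}\mathcal X_L$. Functions on $\mathcal X_L$ are the *symmetric* functions on $\mathcal V^L$, meaning those unchanged by permuting the words.

**Word Mover's Distance.** For $x$ of length $L$ and $\omega$ of length $L'$,

$$
\mathrm{WMD}(x,\omega)=\min_F\sum_{i,j}F_{ij}\,|x_i-\omega_j|, \tag{1}
$$

where $F\ge0$ has row sums $1/L$ and column sums $1/L'$. This is a metric on $\mathcal X$, and each $\mathcal X_L$ is compact.

A set is *semialgebraic* if it is a finite Boolean combination of sets $\{g>0\}$ with $g$ a real polynomial. A function is semialgebraic if its graph is. The minimum in (1) is attained at one of finitely many vertices, which do not depend on the words. So WMD is semialgebraic in $(x,\omega)$.

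**Word Mover's Embedding.** Under the distribution $p(\omega)$, the length of $\omega$ is uniform on $\{1,\dots,D\}$ and its words are independent and uniform on $\mathcal V$. Our $D$ is the $D_{\max}$ of Wu et al. (2018a). The features and the Word Mover's Kernel are

$$
\phi_\omega(x)=e^{-\gamma\,\mathrm{WMD}(x,\omega)},\qquad
k_{D,\gamma}(x,x')=\int\phi_\omega(x)\phi_\omega(x')\,dp(\omega), \tag{2}
$$

with bandwidth $\gamma>0$. WME is the vector $R^{-1/2}(\phi_{\omega_j}(x))_{j\le R}$, where the $\omega_j\sim p$ are independent of each other and of the data.

Let $\mathcal F_{D,\gamma}$ be the span of the constants and all $\phi_\omega$ with $\omega$ in the support of $p$. It contains every linear model on WME, for every $R$. Its uniform closure contains the reproducing kernel Hilbert space $\mathcal H$ of (2). A kernel is *universal* on a compact set $E$ if its Hilbert space is dense in $C(E)$.

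**Approximation error.** For a distribution of pairs $(x,y)$ with $y\in\{\pm1\}$ and a margin loss $\ell$, put

$$
\mathcal A_{D,\gamma}=\inf_{f\in\mathcal F_{D,\gamma}}\mathbb E\,\ell(yf(x))-\inf_{f\text{ Borel}}\mathbb E\,\ell(yf(x)).
$$

The hinge, logistic and squared losses are $(1-t)_+$, $\log(1+e^{-t})$ and $(1-t)^2$.

## 3 Approximation via Word Mover's Kernel

This section states the general barrier and then the three results on WME. All proofs are in Appendix A.

### 3.1 A Dimension Barrier

A random document has at most $dD$ coordinates and a text has $dL$, so one may suspect that short random documents give too few features. Counting parameters does not prove this.

For example, take $\rho(x,\theta)=\sum_{i=1}^n x_i\exp(\theta^i)$ on $[0,1]^n$, with a single real parameter $\theta$. The theorem of Vostrecov and Kreines says that functions $\sigma(\langle w,x\rangle)$, with $\sigma$ continuous, have a dense span exactly when no nonzero homogeneous polynomial vanishes on all allowed directions $w$. The functions $\exp(\theta^i)$ are algebraically independent. Hence the functions $\sigma(\rho(\cdot,\theta))$ have a dense span for every $n$.

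The next lemma shows that the count becomes valid for semialgebraic families. We write $S_\theta=\{u:(u,\theta)\in S\}$.

**Lemma 1.** *Let $S\subset\mathbb R^n\times\mathbb R^q$ be a Boolean combination of finitely many sets $\{g_i>0\}$, where the degrees of the polynomials $g_i$ sum to at most $\Delta$. Let $B\subset\mathbb R^n$ be an open ball and let $\gamma\in\mathbb R$. Then the functions*

$$
\theta\mapsto\int_{B\cap S_\theta}u^\alpha e^{-\gamma u_n}\,du,\qquad|\alpha|\le m,
$$

*span a space of dimension at most $(2\Delta+6)^n\binom{m+q}{q}$.*

There are $\binom{m+n}{n}$ such functions. When $q<n$ and $m$ is large, they must therefore satisfy many linear relations. Each relation is a polynomial that integrates to zero for all $\theta$ at once.

**Theorem 1 (Dimension barrier).** *Let $X\subset\mathbb R^n$ be bounded and semialgebraic, let $\Theta\subset\mathbb R^q$ be semialgebraic, and let $\rho:X\times\Theta\to[0,\infty)$ be semialgebraic. There is a constant $C$ such that the following hold in the space of polynomials $P$ of degree at most $m$, for every $m\ge1$.*

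*(a) For each $\gamma>0$, the conditions*

$$\int_XP(x)\,e^{-\gamma\rho(x,\theta)}\,dx=0\quad\text{for all }\theta\in\Theta$$

*define a subspace of codimension at most $Cm^q$.*

*(b) The conditions*

$$\int_XP(x)\,\sigma(\rho(x,\theta))\,dx=0\quad\text{for all }\theta\in\Theta\text{ and all bounded Borel }\sigma$$

*define a subspace of codimension at most $Cm^{q+1}$.*

*In particular, if $X$ has nonempty interior, a dense span in $L^1(X)$ requires $q\ge n$ in case (a) and $q\ge n-1$ in case (b).*

Both counts are sharp. Translates of a Gaussian attain the first. Ridge functions with directions $(\theta,1)$, $\theta\in[0,1]^{n-1}$, attain the second.

### 3.2 The Threshold for Convex Losses

When $d\ge2$ and $D<L$ we have $dD+1<dL$. So part (b) applies to WME, and it handles all bandwidths together.

**Theorem 2.** *Let $d\ge2$.*

*(a) Suppose $D<L$. There is a nonzero symmetric polynomial $P$ with the following property. Draw $x$ from the density proportional to $|P|$ on $\mathcal V^L$, and set $y=\operatorname{sign}P(x)$. Then $y$ is a fair coin, and for each document $\omega$ of at most $D$ words in $\mathbb R^d$ it is independent of $\mathrm{WMD}(x,\omega)$. Consequently*

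$$
\mathbb E\,\ell(yf(x))\ge\ell(0)
$$

*for every convex $\ell:\mathbb R\to\mathbb R$ and every $f$ in the uniformly closed span of $\bigcup_{\gamma>0}\mathcal F_{D,\gamma}$.*

*(b) Suppose $D\ge L$. For every Borel probability measure $\pi$ on $\mathcal X_L$ and every $f\in L^2(\pi)$, the distance from $f$ to $\mathcal F_{D,\gamma}$ in $L^2(\pi)$ tends to zero as $\gamma\to\infty$.*

*Hence, for the hinge, logistic or squared loss, $\inf_\gamma\mathcal A_{D,\gamma}=0$ for all distributions on $\mathcal X_L\times\{\pm1\}$ if and only if $D\ge L$.*

The independence in (a) concerns one random document at a time. Jointly, the features determine $x$ and hence $y$.

### 3.3 Rank of the Word Mover's Kernel

We next measure how much is lost below the threshold. Let $\mathcal P_m$ be the space of symmetric polynomials of degree at most $m$ on $\mathcal V^L$. Counting orbits of monomials gives

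$$
\frac1{L!}\binom{m+dL}{dL}\le\dim\mathcal P_m\le\binom{m+dL}{dL}. \tag{3}
$$

Let $r_D(m)$ be the rank on $\mathcal P_m$ of the quadratic form $P\mapsto\iint P(x)\,k_{D,\gamma}(x,x')\,P(x')\,dx\,dx'$.

**Theorem 3.** *For fixed $d\ge2$, $L\ge1$, $D\ge1$ and $\gamma>0$,*

$$
r_D(m)=\Theta\big(m^{\,d\min\{D,L\}}\big)\qquad\text{as }m\to\infty.
$$

### 3.4 Consistency with One Random Word

The polynomial in Theorem 2 cancels against the features over the whole cube. No such cancellation is possible on a sufficiently disconnected set of words.

Call a compact set $V\subset\mathcal V$ *thin* if $\{\langle v,e\rangle:v\in V\}$ is nowhere dense in $\mathbb R$ for every nonzero $e\in\mathbb Z^d$. Finite sets are thin, and thin sets can also fill almost all the volume of $\mathcal V$. Let $\mathcal X(V,L)$ be the compact set of documents with at most $L$ words, all in $V$. For $z\in\mathcal V$, write $\phi_z$ for the feature of the one-word document $z$.

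**Lemma 2.** *Let $d\ge2$ and let $V$ be thin. For every $L\ge1$ and $\gamma>0$, the features $\phi_z$, $z\in\mathcal V$, span a dense subspace of $C(\mathcal X(V,L))$.*

Every distribution is nearly carried by a set of this form, which leads to the following theorem.

**Theorem 4.** *Fix $d\ge2$, $D\ge1$, $\gamma>0$ and any Borel distribution on $\mathcal X\times\{\pm1\}$. Let $\pi$ be its marginal on $\mathcal X$.*

*(a) For each $\eta\in(0,1)$ there is a compact set $E\subset\mathcal X$, depending only on $\pi$ and $\eta$, such that $\pi(E)\ge1-\eta$ and $k_{D,\gamma}$ is universal on $E$.*

*(b) Let $R_N\to\infty$ and $R_N\log N/N\to0$. Given $N$ independent examples, choose an affine classifier on the first $R_N$ WME features with the fewest training errors. Its risk converges almost surely to the Bayes risk.*

Part (b) gives neither a rate nor an efficient algorithm.

## 4 Consequences

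Wu et al. (2018a) studied the effects of $R$ and $D$, and the comparison with KNN-WMD, by experiment. We now record what our theorems say about these questions.

### 4.1 Effects of $R$ and $D$

**Effects of $R$.** Finite sets of words are thin, so by Lemma 2 the kernel matrix of any finite set of distinct documents is nonsingular. With enough features WME almost surely fits any labeling of such a set, even when $D=1$. On the task of Theorem 2(a), however, the population hinge risk is at least $1$ for every $R$. For $D<L$ the kernel is thus strictly positive definite on $\mathcal X_L$ but not universal.

**Effects of $D$.** By Theorem 3, the closures of $\mathcal F_{1,\gamma},\dots,\mathcal F_{L,\gamma}$ in $L^2(\mathcal V^L)$ are strictly increasing. The failure for $D<L$ is also typical among polynomials of high degree. Let $\Pi$ be the orthogonal projection onto the closure of $\mathcal F_{D,\gamma}$, and let $P$ be a standard Gaussian element of $\mathcal P_m\subset L^2(\mathcal V^L)$. The map $\Pi$ vanishes on a subspace of $\mathcal P_m$ of codimension at most $r_D(m)+1$. Therefore

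$$
\frac{\mathbb E\|\Pi P\|^2}{\mathbb E\|P\|^2}\le\frac{r_D(m)+1}{\dim\mathcal P_m}=O\big(m^{-d(L-D)}\big).
$$

### 4.2 Comparison with KNN-WMD

**Setup.** Let $D<L$, fix $\gamma>0$, and draw $N$ examples $(x^i,y^i)$ from the task of Theorem 2(a). The SVM without offset predicts with the sign of

$$
\hat f=\arg\min_{f\in\mathcal H}\ \lambda_N\|f\|_{\mathcal H}^2+\frac1N\sum_{i=1}^N\big(1-y^if(x^i)\big)_+ . \tag{4}
$$

We assume $\lambda_N\to0$ and $N\lambda_N^2\to\infty$. For a universal kernel on a compact metric space, these conditions make the error of (4) converge in probability to the Bayes error, for every distribution (Steinwart, 2005).

**Results.** On this task the SVM does no better than guessing. It recovers if a small, suitably chosen fraction of its training data is discarded without looking at the labels.

**Corollary 1.** *In this setup:*

*(a) The expected error of the 1-nearest-neighbor rule under WMD tends to $0$.*

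*(b) The expected error of the SVM tends to $1/2$. This holds for the exact kernel and for WME with any number $R_N\ge1$ of features.*

*(c) Let $E$ be as in Theorem 4(a). If the SVM with the exact kernel is trained only on the examples in $E$, its expected error on the original distribution has limit superior at most $\eta$.*

### 4.3 Other Distance-Based Embeddings

The proof of Theorem 2(a) uses only semialgebraicity and the inequality $q+1<n$. In each row of Table 1 it therefore gives a noiseless task on which no model in the class beats the zero predictor under a convex margin loss, at any bandwidth.

**Table 1:** Instances of the dimension barrier.

| Model | $n$ | $q$ | Sufficient for failure |
|---|---|---|---|
| WME | $dL$ | $dD$ | $D<L$ |
| Polynomials of degree at most $t$ in WME | $dL$ | $tdD$ | $tD<L$ |
| WME with arbitrary weights on the random words | $dL$ | $(d+1)D-1$ | $(d+1)D<dL$ |
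| WME on a fixed vocabulary $\mathcal W$, with real word frequencies | $\lvert\mathcal W\rvert-1$ | $dD$ | $\lvert\mathcal W\rvert>dD+2$ |
| D2KE with dynamic time warping, discrete Fréchet or Hausdorff distance, on $L$ points in $\mathcal V$ | $dL$ | $dD$ | $D<L$ |

The second row uses $\prod_j\phi_{\omega_j}=\exp(-\gamma\sum_j\mathrm{WMD}(\cdot,\omega_j))$. In the third and fourth rows the marginals of $F$ are variables, and WMD remains semialgebraic by the Tarski–Seidenberg theorem. In the fourth row the word vectors are arbitrary and $X$ is the simplex of frequency vectors. For $d=300$ and $D=6$, any vocabulary of more than $1802$ words qualifies.

An exact obstruction needs a continuum of documents. With a finite vocabulary *and* bounded length, Lemma 2 rules it out, and what remains is a bound on the norm. Suppose every point of $\mathcal V$ is within $\delta$ of a vocabulary word. In the task of Theorem 2(a), round each word to the vocabulary and keep the label. Every $f\in\mathcal H$ is $\gamma\|f\|_{\mathcal H}$-Lipschitz for WMD, so its hinge risk is still at least $1-\gamma\delta\|f\|_{\mathcal H}$.

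## 5 Related Work

Two lines of work are close to ours. The first concerns universality and consistency. Sriperumbudur et al. (2011) relate universality to strict positive definiteness. Universal kernels on measures, built differently from (2), are given by Christmann and Steinwart (2010) and Ziegel et al. (2022). Ponnoprat (2020) shows that nearest neighbors can be inconsistent on the full Wasserstein space. Sato et al. (2022) reassess the empirical advantage of WMD.

The closest predecessor of Theorem 1 is the necessity part of the ridge function criterion (Vostrecov and Kreines, 1961; Lin and Pinkus, 1993). Pacini et al. (2025) use the associated differential constraints to exhibit shallow invariant networks that separate inputs but are not universal. These arguments rely on linear inner maps, while Theorem 1 allows any semialgebraic one. Long and Servedio (2010) and Ben-David et al. (2012) showed that convex surrogates can miss good linear classifiers. Theorems 2 and 4 establish such a gap for a kernel in practical use, on a noiseless task.

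The second line concerns integrals over semialgebraic sets, and the ingredients of Lemma 1 come from it. Obtaining relations from polynomial growth of dimensions is the idea behind Bernstein's (1972) holonomic modules, which Oaku (2013) applies to such integrals. Reduction by integration by parts is used for Abelian integrals (Gavrilov, 1998; Novikov and Yakovenko, 2001) and for the moments of a single algebraic domain (Lasserre and Putinar, 2015). Perturbing a polynomial by a sum of high powers is standard in real algebraic geometry (Basu et al., 2006). We combine these with semicontinuity of rank, which gives an explicit bound that includes degenerate parameter values.

Lemma 2 resembles Lavrentiev's (1936) theorem that complex polynomials are dense on nowhere dense compact sets with connected complement. The last step of its proof is a special case of the Kolchin–Ostrowski theorem (Kolchin, 1968), which we reprove.

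## 6 Conclusion

We have determined how long random documents must be when texts consist of $L$ equally weighted words in a cube of dimension at least two. For the usual convex losses with a tuned bandwidth, length $L$ is necessary and sufficient. For the 0–1 loss, length one is enough. The necessity is an instance of a barrier shared by all semialgebraic features.

These results concern all distributions, so they do not conflict with good accuracy on particular corpora. We have not decided whether $k_{L,\gamma}$ is universal on $\mathcal X_L$ at each fixed bandwidth. We have also not determined the smallest degree of the polynomial in Theorem 2(a).

## References

S. Basu, R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. 2012. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*.

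I. N. Bernstein. 1972. The analytic continuation of generalized functions with respect to a parameter. *Functional Analysis and Its Applications*, 6.

A. Christmann and I. Steinwart. 2010. Universal kernels on non-standard input spaces. In *NIPS*.

L. Devroye, L. Györfi, and G. Lugosi. 1996. *A Probabilistic Theory of Pattern Recognition*. Springer.

L. Gavrilov. 1998. Petrov modules and zeros of Abelian integrals. *Bulletin des Sciences Mathématiques*, 122.

A. S. Kechris. 1995. *Classical Descriptive Set Theory*. Springer.

E. R. Kolchin. 1968. Algebraic groups and algebraic dependence. *American Journal of Mathematics*, 90.

M. Kusner, Y. Sun, N. Kolkin, and K. Weinberger. 2015. From word embeddings to document distances. In *ICML*.

J.-B. Lasserre and M. Putinar. 2015. Algebraic-exponential data recovery from moments. *Discrete & Computational Geometry*, 54. arXiv:1401.6831.

M. Lavrentiev. 1936. *Sur les fonctions d'une variable complexe représentables par des séries de polynômes*. Hermann.

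V. Ya. Lin and A. Pinkus. 1993. Fundamentality of ridge functions. *Journal of Approximation Theory*, 75.

P. M. Long and R. A. Servedio. 2010. Random classification noise defeats all convex potential boosters. *Machine Learning*, 78.

T. Mikolov, I. Sutskever, K. Chen, G. Corrado, and J. Dean. 2013. Distributed representations of words and phrases and their compositionality. In *NIPS*.

D. Novikov and S. Yakovenko. 2001. Redundant Picard–Fuchs system for Abelian integrals. *Journal of Differential Equations*, 177.

T. Oaku. 2013. Algorithms for integrals of holonomic functions over domains defined by polynomial inequalities. *Journal of Symbolic Computation*, 50.

M. Pacini, G. Santin, B. Lepri, and S. Trivedi. 2025. On universality classes of equivariant networks. In *NeurIPS*. arXiv:2506.02293.

D. Ponnoprat. 2020. Universal consistency of Wasserstein k-NN classifiers: negative and positive results. arXiv:2009.04651.

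R. Sato, M. Yamada, and H. Kashima. 2022. Re-evaluating Word Mover's Distance. In *ICML*. arXiv:2105.14403.

B. Sriperumbudur, K. Fukumizu, and G. Lanckriet. 2011. Universality, characteristic kernels and RKHS embedding of measures. *JMLR*, 12.

I. Steinwart. 2005. Consistency of support vector machines and other regularized kernel classifiers. *IEEE Transactions on Information Theory*, 51.

B. A. Vostrecov and M. A. Kreines. 1961. Approximation of continuous functions by superpositions of plane waves. *Doklady Akademii Nauk SSSR*, 140.

L. Wu, I. E.-H. Yen, K. Xu, F. Xu, A. Balakrishnan, P.-Y. Chen, P. Ravikumar, and M. J. Witbrock. 2018a. Word Mover's Embedding: from Word2Vec to document embedding. In *EMNLP*. arXiv:1811.01713.

L. Wu, I. E.-H. Yen, F. Xu, P. Ravikumar, and M. Witbrock. 2018b. D2KE: from distance to kernel and embedding. arXiv:1802.04956.

L. Wu, I. E.-H. Yen, J. Yi, F. Xu, Q. Lei, and M. Witbrock. 2018c. Random warping series: a random features method for time-series embedding. In *AISTATS*.

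J. Ziegel, D. Ginsbourger, and L. Dümbgen. 2022. Characteristic kernels on Hilbert spaces, Banach spaces, and on sets of measures. arXiv:2206.07588.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

The dimension spanned by finitely many functions is the largest rank of their matrix of values on a finite set. An upper bound on rank passes to limits, because it says that certain minors vanish. We may therefore restrict $\theta$ to a fixed finite set $\Theta_0$. We may also assume $\gamma\ne0$, since $\gamma=0$ is a limit of such cases.

**Step 1: perturbing the set.** Write $B=\{g_0>0\}$ with $g_0$ quadratic in $u$, and replace $S$ by $S\cap\{g_0>0\}$. For $\delta>0$, let $\chi$ be the indicator of the set obtained by replacing each condition $g_i>0$ by $g_i>\delta$. Then $\chi$ vanishes for $u\notin B$, and $\chi\to\mathbf 1_S$ pointwise as $\delta\downarrow0$.

We exclude the finitely many $\delta$ for which some $g_i(\cdot,\theta)-\delta$, $\theta\in\Theta_0$, is the zero polynomial. For $\epsilon>0$ set

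$$
K=2\Delta+6,\qquad g=\prod_{i\ge0}(g_i-\delta)^2,\qquad H=\sum_{i=1}^nu_i^K,\qquad G=g-\epsilon(1+H).
$$

The total degree of $g$ in $(u,\theta)$ is at most $K-2$. For a polynomial $A(u,\theta)$, define a function on $\Theta_0$ by

$$
J(A)(\theta)=\int\chi\,\mathbf 1_{\{G>0\}}\,A\,e^{-\gamma u_n}\,du .
$$

For $\theta\in\Theta_0$ we have $g>0$ at almost every $u$, so $\mathbf 1_{\{G>0\}}\to1$ almost everywhere as $\epsilon\downarrow0$. By dominated convergence, the functions in the lemma are the limits of the $J(u^\alpha)$ as $\epsilon\downarrow0$ and then $\delta\downarrow0$. It suffices to bound the dimension spanned by the $J(u^\alpha)$.

**Step 2: integration by parts.** Fix $\theta$ and put $w=\chi\max\{G,0\}$. Near a point where $g>0$, the function $\chi$ is constant. Near a point where $g=0$, we have $G<0$ because $K$ is even, so $w=0$ there. Thus $w$ is Lipschitz with compact support, and $\partial_iw=\chi\mathbf 1_{\{G>0\}}\partial_iG$ almost everywhere, where $\partial_i=\partial/\partial u_i$.

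Define commuting operators $\nabla_i=\partial_i$ for $i<n$ and $\nabla_n=\partial_n-\gamma$. Integration by parts gives

$$
J(A\,\partial_iG)=-J(G\,\nabla_iA),\qquad1\le i\le n. \tag{5}
$$

It follows that $J$ vanishes on the polynomials

$$
E_n(A)=A\,\partial_nG+G\,\nabla_nA,\qquad
E_i(A)=(\nabla_nA)\,\partial_iG-(\nabla_iA)\,\partial_nG\quad(i<n).
$$

For $E_n$ this is (5) itself. For $E_i$, (5) turns each of the two products into $-J(G\nabla_i\nabla_nA)$.

**Step 3: lowering the degree.** Let $A$ be a monomial in $(u,\theta)$. The homogeneous part of highest total degree is $\gamma\epsilon AH$ in $E_n(A)$, and it is $\gamma\epsilon KAu_i^{K-1}$ in $E_i(A)$ for $i<n$.

Hence any monomial divisible by $u_i^{K-1}$, for some $i<n$, is congruent modulo $\ker J$ to a polynomial of lower total degree. The same holds for any monomial divisible by $u_n^K$, since $Au_n^K=AH-\sum_{i<n}Au_i^K$.

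By induction on the total degree, each $u^\alpha$ with $|\alpha|\le m$ is congruent to a linear combination of monomials $u^\beta\theta^\kappa$ with all $\beta_i<K$ and $|\kappa|\le m$. There are $K^n\binom{m+q}{q}$ such monomials. ∎

### A.2 Proof of Theorem 1

The set $S=\{(x,s,\theta):x\in X,\ \theta\in\Theta,\ \rho(x,\theta)\le s\}$ is semialgebraic by the Tarski–Seidenberg theorem.

(a) Apply Lemma 1 with integration variable $u=(x,s)$ and parameter $\theta$. Let $B$ increase to $\mathbb R^{n+1}$. The bound does not depend on $B$, so it passes to the limit. In the limit,

$$
\gamma\int_{S_\theta}P(x)e^{-\gamma s}\,dx\,ds=\int_XP(x)e^{-\gamma\rho(x,\theta)}\,dx .
$$

So the linear map sending $P$ to this function of $\theta$ has rank $O(m^q)$.

(b) Apply Lemma 1 with $u=x$, parameter $(s,\theta)$, $\gamma=0$ and $B\supset X$. The map sending $P$ to the function

$$
(s,\theta)\mapsto\int_XP(x)\,\mathbf 1\{\rho(x,\theta)\le s\}\,dx
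$$

has rank $O(m^{q+1})$. If $P$ is in its kernel, then for each $\theta$ the image of the signed measure $P\,dx$ under $\rho(\cdot,\theta)$ has zero distribution function. That image is therefore zero, and it integrates every $\sigma$ to zero.

For the last assertion, the polynomials of degree at most $m$ have dimension of order $m^n$. If $q<n$ in (a), or $q+1<n$ in (b), then for large $m$ some nonzero $P$ satisfies the conditions. It defines a nonzero bounded functional on $L^1(X)$ that annihilates all the features. ∎

### A.3 Proof of Theorem 2

(a) For each $j\le D$, apply Theorem 1(b) with $X=\mathcal V^L$, $\Theta=\mathbb R^{dj}$ and $\rho=\mathrm{WMD}$. Together the conditions have codimension $O(m^{dD+1})$. Since $dD+1<dL$, inequality (3) shows that for large $m$ some nonzero $P\in\mathcal P_m$ satisfies all of them.

For the resulting task, $\mathbb E[y\,\sigma(\mathrm{WMD}(x,\omega))]=0$ for every bounded Borel $\sigma$ and every $\omega$ of at most $D$ words. Taking $\sigma=1$ shows that $y$ is fair. Taking indicators shows that $\mathrm{WMD}(x,\omega)$ has the same law in both classes.

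It follows that $\mathbb E[yf(x)]=0$ for every $f$ in the closed span. Jensen's inequality then gives $\mathbb E\,\ell(yf(x))\ge\ell(0)$.

(b) Put $\|v\|=\frac1L\sum_i|v_i|$ on $\mathbb R^{dL}$. By Birkhoff's theorem, for $x,\omega\in\mathcal V^L$ the number $\mathrm{WMD}(x,\omega)$ is the distance in this norm from $\omega$ to the set $O_x$ of reorderings of $x$. For $g\in C(\mathcal X_L)$ define

$$
g_\gamma(x)=\gamma^{dL}\int_{\mathcal V^L}g(\omega)\,\phi_\omega(x)\,d\omega .
$$

This is a uniform limit of Riemann sums, which lie in $\mathcal F_{D,\gamma}$. It satisfies $|g_\gamma|\le L!\,I\sup|g|$, where $I=\int_{\mathbb R^{dL}}e^{-\|v\|}dv$.

Fix $x$, and take disjoint balls of one small radius around the points of $O_x$. Their complement contributes $o(1)$ as $\gamma\to\infty$. By symmetry the balls contribute equally. On the ball around $x$ we have $\mathrm{WMD}(x,\omega)=\|\omega-x\|$. Substituting $\omega=x+v/\gamma$ gives

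$$
g_\gamma(x)\to c(x)g(x),\qquad c(x)=\#O_x\int_{C_x}e^{-\|v\|}\,dv,
$$

where $C_x$ is the tangent cone of the cube at $x$. This cone contains an orthant, so $c$ is a symmetric Borel function with $2^{-dL}I\le c\le L!\,I$.

By bounded convergence, $g_\gamma\to cg$ in $L^2(\pi)$. Continuous functions are dense in $L^2(\pi)$, so we may take $g$ arbitrarily close to $f/c$. This proves (b).

Finally, each of the three risks is continuous on $L^2(\pi)$, and its infimum over Borel functions is approached by bounded ones. So (b) gives $\mathcal A_{D,\gamma}\to0$ when $D\ge L$. On the noiseless task in (a) that infimum is $0$, so $\mathcal A_{D,\gamma}=\ell(0)>0$ for every $\gamma$. ∎

### A.4 Proof of Theorem 3

Put $\mathcal Th(\omega)=\int_{\mathcal V^L}h(x)\phi_\omega(x)\,dx$. The quadratic form equals $\int(\mathcal TP)^2dp$, and $\mathcal TP$ is continuous. Hence $r_D(m)=\dim\mathcal T\mathcal P_m$. The upper bound follows from (3) and from Theorem 1(a), applied to each length $j\le D$.

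For the lower bound we may assume $D\le L$, because $r_D$ is nondecreasing in $D$. We use only random documents of exactly $D$ words. Symmetrizing $h$ does not change $\mathcal Th$, and complexification does not change rank. So we may work with arbitrary complex polynomials. Below, $c$ and $C$ are positive constants independent of the degree.

**Step 1: a region with a fixed optimal flow.** Take $x^0$ in the interior of $\mathcal V^L$ with distinct words, no three of them collinear. Let $\omega^0=(x^0_1,\dots,x^0_D)$.

Every optimal flow from $x^0$ to $\omega^0$ has $F_{jj}=1/L$ for all $j\le D$. Otherwise $F_{jl}>0$ for some $l\ne j$. Column $j$ sums to $1/D\ge1/L$, so also $F_{ij}>0$ for some $i\ne j$. Moving mass from the entries $(j,l),(i,j)$ to $(j,j),(i,l)$ changes the cost at the rate

$$
|x^0_i-x^0_l|-|x^0_i-x^0_j|-|x^0_j-x^0_l|<0,
$$

which contradicts optimality.

Two distinct vertices with $F_{jj}=1/L$ for all $j\le D$ differ only in rows $i>D$. Their cost difference is a nontrivial linear combination of the functions $|x^0_i-x^0_j|$ with $j\le D<i$. Such a combination is not identically zero, because it fails to be differentiable where one of its pairs collides. It is real analytic on the connected dense open set of configurations with distinct words. Hence it is nonzero almost everywhere.

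We may therefore choose $x^0$ so that the optimal vertex is unique. This vertex stays optimal nearby. Write $x=(u,u')$, where $u$ consists of the first $D$ words. There are open sets $U,U'$, with $x^0\in U\times U'\subset\mathcal V^L$, such that

$$
\phi_\omega(x)=\kappa(\omega-u)\,b(u',\omega),\qquad
\kappa(v)=\exp\Big(-\frac\gamma L\sum_{j\le D}|v_j|\Big), \tag{6}
$$

for $u,\omega\in U$ and $u'\in U'$. Here $b\ge e^{-2\gamma\sqrt d}$. When $D=L$ the variable $u'$ is absent, and $b$ and the function $\psi$ below equal $1$.

**Step 2: a large space on which $\mathcal T$ is bounded below.** Fix $\chi\in C_c^\infty(U)$ equal to $1$ on a cube of side $a$. Fix a nonzero $\psi\ge0$ in $C_c^\infty(U')$. For an integer $n\ge1$, consider the trigonometric polynomials

$$
t(u)=\sum_{\nu\in\{-n,\dots,n\}^{dD}}t_\nu\,e^{2\pi\mathrm i\langle\nu,u\rangle/a},\qquad\|t\|^2=\sum_\nu|t_\nu|^2 .
$$

Put $g=\chi t$ and $h_t(x)=g(u)\psi(u')$. Periodicity and Parseval's identity give $c\|t\|\le\|g\|_2\le C\|t\|$ and $\|\nabla g\|_2\le Cn\|t\|$. By Chebyshev's inequality, at least half of $\int|\hat g|^2$ comes from frequencies $|\xi|\le Cn$.

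The Fourier transform of $\kappa$ is a positive multiple of

$$
\prod_{j\le D}\big((\gamma/L)^2+|\xi_j|^2\big)^{-(d+1)/2}.
$$

With $s=(d+1)D$, Plancherel's identity gives $\langle\kappa*g,g\rangle\ge cn^{-s}\|t\|^2$. Since $g$ is supported in $U$, Cauchy–Schwarz gives $\|\kappa*g\|_{L^2(U)}\ge cn^{-s}\|t\|$.

By (6), on $U$ the function $\mathcal Th_t$ is $\kappa*g$ times a factor bounded below by a positive constant. Hence

$$
\|\mathcal Th_t\|_{L^2(U)}\ge cn^{-s}\|t\|. \tag{7}
$$

**Step 3: passing to polynomials.** The function $\chi\psi$ is smooth. By Jackson's theorem it has polynomial approximations of degree at most $n$ whose uniform error on $\mathcal V^L$ decays faster than every power of $n$.

The exponents in $t$ are bounded by $Cn$ on $\mathcal V^D$. So Taylor polynomials of degree $O(n)$ approximate each exponential within $2^{-n}$. Also $\sum_\nu|t_\nu|\le(2n+1)^{dD/2}\|t\|$.

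Substituting these approximations into $h_t$ gives a linear map $t\mapsto P_t$ with

$$
\deg P_t\le Cn,\qquad\sup_{\mathcal V^L}|P_t-h_t|=o(n^{-s})\,\|t\|,
$$

uniformly in $t$. The operator $\mathcal T$ is bounded from $L^\infty(\mathcal V^L)$ to $L^2(U)$. By (7), the map $t\mapsto\mathcal TP_t$ is injective for large $n$. Thus $r_D(m)\ge(2n+1)^{dD}$ whenever $m\ge Cn$. Taking $n=\lfloor m/C\rfloor$ finishes the proof. ∎

### A.5 Proof of Lemma 2

Let $M$ be a finite signed Borel measure on $\mathcal X(V,L)$ that annihilates every $\phi_z$. By the Hahn–Banach and Riesz theorems, it suffices to show that $M=0$. In this proof we write a document as $\mu=\sum_va_v\delta_v$, where the sum runs over its distinct words and $a_v>0$.

Choose $(d-1)\binom{2L}2+1$ integer vectors, any $d$ of which are linearly independent. Let $e_j$ be their normalizations. A nonzero vector is orthogonal to at most $d-1$ of them. So on any set of at most $2L$ points, some $\langle\cdot,e_j\rangle$ is injective.

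Since $d\ge2$, each $e_j$ is orthogonal to a nonzero integer vector $e_j'$. Because $V$ is thin, there is a point $z_0$ in the interior of $\mathcal V$ with $\langle z_0,e'_j\rangle\notin\langle V,e'_j\rangle$ for all $j$. Then all the lines $z_0+\mathbb Re_j$ miss $V$. Fix a ball $B_0\subset\mathcal V$ around $z_0$ whose closure misses $V$.

**Step 1: changing signs by analytic continuation.** For a continuous function $\varepsilon:V\to\{\pm1\}$, put

$$
\Psi_\varepsilon(z)=\int\exp\Big(-\gamma\sum_va_v\,\varepsilon(v)\,|z-v|\Big)\,dM(\mu).
$$

This is real analytic on $B_0$, and $\Psi_1=0$ there by assumption.

Fix $j$. Let $\tau_v=\langle v-z_0,e_j\rangle$, and let $h_v>0$ be the distance from $v$ to the line $z_0+\mathbb Re_j$. Take a real number $b\notin\{\tau_v:v\in V\}$ and put $s_{j,b}(v)=\operatorname{sign}(b-\tau_v)$. We claim that

$$
\Psi_\varepsilon=0\text{ on }B_0\quad\Longrightarrow\quad\Psi_{\varepsilon s_{j,b}}=0\text{ on }B_0. \tag{8}
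$$

For $z\in\mathbb C^d$ let $Q_v(z)=\sum_{i=1}^d(z^{(i)}-v^{(i)})^2$, where superscripts denote coordinates. Then $|z-v|=\sqrt{Q_v(z)}$ for real $z$. On the complex line $z=z_0+te_j$,

$$
Q_v=(t-\tau_v-\mathrm ih_v)(t-\tau_v+\mathrm ih_v).
$$

Choose $T$ larger than $|b|$ and than all $|\tau_v|$ and $h_v$. Consider the loop that runs from $t=0$ along the real axis to $b$, goes once around the rectangle with corners $b,\ T,\ T+\mathrm iT,\ b+\mathrm iT$, and returns to $0$ along the real axis. It meets no zero of any $Q_v$. It encloses exactly one zero of $Q_v$ if $\tau_v>b$, and none otherwise.

By compactness there is $r>0$ such that $|Q_v(z)/Q_v(z')-1|<1/2$ for all $v\in V$, all $z'$ on the loop, and all $z\in\mathbb C^d$ within $r$ of $z'$. So all the square roots can be continued along one finite chain of balls in $\mathbb C^d$. Their branches are bounded and jointly continuous in $(v,z)$.

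Substituting these branches in the integral continues $\Psi_\varepsilon$ holomorphically along the chain. Its initial germ vanishes on a real neighborhood of $z_0$, so it is zero, and so is its final germ. At the end of the loop each $\sqrt{Q_v}$ has been multiplied by $s_{j,b}(v)$. The final germ is therefore that of $\Psi_{\varepsilon s_{j,b}}$, which proves (8).

By thinness, for each $j$ we can choose a countable set of admissible $b$ that is dense in $\mathbb R$. Let $\Gamma$ be the countable multiplicative group generated by the corresponding $s_{j,b}$. By (8), $\Psi_\varepsilon=0$ on $B_0$ for every $\varepsilon\in\Gamma$.

**Step 2: separating sets of words.** Let $\mathcal S$ be the collection of subsets of $V$ with at most $L$ elements, including the empty set. Listing elements in lexicographic order makes $\mathcal S$ a standard Borel space. For $A\in\mathcal S$ put $\varepsilon(A)=\prod_{v\in A}\varepsilon(v)$.

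These functions, for $\varepsilon\in\Gamma$, separate the points of $\mathcal S$. Indeed, if $A\ne A'$, some $\langle\cdot,e_j\rangle$ is injective on the symmetric difference $A\triangle A'$. Choose $b$ so that exactly one point of $A\triangle A'$ has $\tau_v>b$. Then $s_{j,b}(A)\,s_{j,b}(A')=-1$.

A countable separating family of Borel functions on a standard Borel space generates its $\sigma$-algebra. This follows from the Lusin–Souslin theorem that injective Borel images of Borel sets are Borel (Kechris, 1995, §15). Our family also contains $1$ and is closed under multiplication. By the monotone class theorem, a finite signed measure on $\mathcal S$ that annihilates it is zero.

Now use $e^{-\varepsilon t}=\cosh t-\varepsilon\sinh t$ for $\varepsilon=\pm1$. The integrand of $\Psi_\varepsilon(z)$ becomes $\sum_{A\subset\operatorname{supp}\mu}\varepsilon(A)\,c_z(\mu,A)$, where

$$
c_z(\mu,A)=(-1)^{\#A}\prod_{v\in A}\sinh(\gamma a_v|z-v|)\prod_{v\in\operatorname{supp}\mu\setminus A}\cosh(\gamma a_v|z-v|).
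$$

We conclude that for each $z\in B_0$ and each Borel set $\mathcal B\subset\mathcal S$,

$$
\int\sum_{A\subset\operatorname{supp}\mu}\mathbf 1_{\mathcal B}(A)\,c_z(\mu,A)\,dM(\mu)=0. \tag{9}
$$

Indeed, the left side is a finite signed measure in $\mathcal B$, and its integral against $\varepsilon\in\Gamma$ is $\Psi_\varepsilon(z)=0$.

**Step 3: separating frequencies.** Suppose $M\ne0$. Let $l$ be the largest integer such that $|M|$ gives positive mass to documents with exactly $l$ distinct words. Such a document is described by a lexicographically increasing tuple $\mathbf v=(v_1,\dots,v_l)$ and one of finitely many positive frequency vectors $a$. Write this part of $M$ as a family of measures $m_a(\mathbf v)\,d\lambda(\mathbf v)$, indexed by $a$, with a common finite positive measure $\lambda$.

Apply (9) to collections $\mathcal B$ of $l$-element sets. By the choice of $l$, only $A=\operatorname{supp}\mu$ contributes. So for $\lambda$-almost every $\mathbf v$,

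$$
\sum_am_a(\mathbf v)\prod_{i=1}^l\sinh(\gamma a_i|z-v_i|)=0. \tag{10}
$$

This holds first for a countable dense set of $z\in B_0$, and then for all $z\in B_0$ by continuity.

Fix such a $\mathbf v$ and put $w_c(z)=\sum_ic_i|z-v_i|$ for $c\in\mathbb R^l$. Expanding (10) gives a linear relation among the functions $e^{w_c}$ with $c=\gamma(\pm a_1,\dots,\pm a_l)$. These vectors $c$ are all distinct, and the coefficient at $c=\gamma a$ is $2^{-l}m_a(\mathbf v)$. It remains to show that the functions $e^{w_c}$ are linearly independent on $B_0$.

If $c\ne0$, then $w_c$ is not constant on $B_0$. Otherwise, being analytic on the connected set $\mathbb R^d\setminus\{v_1,\dots,v_l\}$, it would be constant everywhere. But it is not differentiable at a point $v_i$ with $c_i\ne0$.

We can thus restrict to a line segment in $B_0$ on which our finitely many exponents have nonconstant pairwise differences. They are algebraic functions of the coordinate on the segment. So they lie in the field $\mathcal K$ of meromorphic functions on one compact connected Riemann surface, and $\mathcal K$ is closed under differentiation in that coordinate.

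Suppose the exponentials satisfy a relation $\sum_{j=1}^kr_je^{w_j}=0$ with nonzero $r_j\in\mathcal K$, and take $k$ minimal. Then $k\ge2$. Divide by the last term, differentiate, and multiply by $e^{w_k}$. This gives a shorter relation, so all its coefficients vanish. With $r=r_1/r_k$, the first coefficient gives

$$
d(w_1-w_k)=-\,dr/r .
$$

The nonconstant function $w_1-w_k$ has a pole, so the differential on the left has a pole of order at least two. The one on the right has only simple poles. This contradiction proves linear independence.

Hence every $m_a$ vanishes $\lambda$-almost everywhere, contrary to the choice of $l$. Therefore $M=0$. ∎

### A.6 Proof of Theorem 4

(a) Choose $L$ with $\pi(\mathcal X(\mathcal V,L))\ge1-\eta/2$. Define a finite measure on $\mathcal V$ by $\nu(O)=\int_{\mathcal X(\mathcal V,L)}\mu(O)\,d\pi(\mu)$.

For each nonzero $e\in\mathbb Z^d$, all but countably many hyperplanes $\{\langle v,e\rangle=b\}$ are $\nu$-null. Choose a countable dense set of such offsets $b$. Enlarge all the chosen hyperplanes to open slabs whose union $O$ satisfies $\nu(O)\le\eta/(2L)$. Then $V=\mathcal V\setminus O$ is thin.

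A document of length at most $L$ with a word in $O$ has $\mu(O)\ge1/L$. By Markov's inequality, $E=\mathcal X(V,L)$ has $\pi(E)\ge1-\eta$.

If a signed measure $M$ on $E$ annihilates $\mathcal H$, then

$$
0=\iint k_{D,\gamma}\,dM\,dM=\int\Big(\int\phi_\omega\,dM\Big)^2dp(\omega).
$$

The distribution $p$ has positive density on one-word documents. By continuity, $M$ annihilates every $\phi_z$. Lemma 2 gives $M=0$, so the kernel is universal on $E$.

(b) Almost surely, the one-word members of $\omega_1,\omega_2,\dots$ are dense in $\mathcal V$. Condition on such a sequence. The map $z\mapsto\phi_z$ is $\gamma$-Lipschitz in the uniform norm. So by Lemma 2 the sampled features span a dense subspace of $C(E)$, for each set $E$ from (a).

Let $f^*:\mathcal X\to\{\pm1\}$ be a Bayes classifier. By the Lusin and Tietze theorems, it agrees with a member of $C(E)$ on a compact subset of $E$ of probability at least $1-2\eta$. Some finite combination of sampled features approximates that member within $1/2$ on $E$. Its sign has excess risk at most $2\eta$. Since $\eta$ is arbitrary, the best risk achievable with the first $R_N$ features tends to the Bayes risk.

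Affine classifiers on these features have VC dimension at most $R_N+1$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12–13), the probability that the training error and the risk differ by more than $t$ for one of them is at most

$$
8(N+1)^{R_N+1}e^{-Nt^2/32}.
$$

This is summable in $N$ for every $t>0$. The Borel–Cantelli lemma completes the proof. ∎

### A.7 Proof of Corollary 1

(a) Almost every test document $x$ has $P(x)\ne0$. The label is then constant on a WMD ball around $x$, and that ball has positive probability. The chance that it contains no training example tends to zero. Dominated convergence gives the claim.

(b) Let $k$ be the exact kernel, or the WME inner product conditioned on the random documents. Let $\mathcal H$ be its Hilbert space. In both cases $e^{-4\gamma\sqrt d}\le k\le1$, and $\mathbb E[y\,k(x,\cdot)]=0$ by Theorem 2(a). Put

$$
\bar f=\frac1{2\lambda_NN}\sum_{i=1}^Ny^i\,k(x^i,\cdot).
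$$

Then $\mathbb E\|\bar f\|_{\mathcal H}^2\le1/(4N\lambda_N^2)\to0$. So $\sup|\bar f|\le1$ with probability tending to one.

Replacing $(1-t)_+$ by $1-t$ in (4) gives a lower bound on the objective, and $\bar f$ is the unique minimizer of this lower bound. When $\sup|\bar f|\le1$, the two objectives agree at $\bar f$. On that event $\hat f=\bar f$.

For a fixed test document $x$, the variables $y^ik(x^i,x)$ are independent, identically distributed, centered and bounded by $1$. Their variance is at least $e^{-8\gamma\sqrt d}$. By the Berry–Esseen theorem, each sign of $\bar f(x)$ has probability $1/2+O(N^{-1/2})$, uniformly in $x$ and in the random documents. Averaging over the test example gives the limit $1/2$.

(c) The number $N'$ of retained examples tends to infinity almost surely. Given $N'$, they are independent draws from the distribution conditioned on $E$, whose Bayes error is zero. The kernel is universal on $E$. By the theorem of Steinwart quoted in Section 4.2, the SVM with parameter $\lambda_{N'}$ has expected error tending to zero on $E$. Test documents outside $E$ contribute at most $\eta$. ∎
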